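\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Gini}{\mathrm{Gini}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\obj}{\mathcal{L}_\beta}

\title{On the Price of Deterministic Representations \\ in the Information Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information bottleneck asks for a representation $Z$ of an input $X$ that keeps the information about a label $Y$ and discards everything else. Its optimal encoders are in general stochastic. Strouse and Schwab observed in experiments that deterministic encoders do almost as well. The published guarantees, however, lose an additive constant, and so say little about encoders that are close to ideal.

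We determine the worst-case cost of determinism up to universal constants, over all finite alphabets. Suppose that a stochastic encoder has $I(X;Z|Y)\le a$ and $I(X;Y|Z)\le b$. We construct a deterministic encoder $\Gamma$ with $I(X;Y|\Gamma)=O(b)$ and
\[
I(X;\Gamma|Y)=O\Big(a+\sqrt{a\cdot\min\{1,\ b/\log(e+b/a)\}}\Big),
\]
and we prove a matching lower bound for every $a\le1$ and every $b$.

It follows that for the objective $I(X;Z|Y)+\lambda I(X;Y|Z)$, which is the bottleneck Lagrangian at $\beta=1+\lambda$ measured from its ideal value, the worst ratio of the deterministic optimum to the stochastic optimum is $\Theta\big(1+1/\sqrt{\lambda\log(e+1/\lambda)}\big)$. In particular, one constant works for all $\beta\ge2$. We also give a rounding procedure that never sees the label, serves all labels at once, and gives up the logarithmic gain in return.
\end{abstract}

\section{Introduction}
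A good representation should predict the label and be invariant to the rest of the input. The information bottleneck \citep{tishby1999} makes this precise. An encoder $Z$ of the input $X$ can fall short in two ways, which are measured by its \emph{residual information} and its \emph{information loss}:
\[
\Res(Z):=I(X;Z|Y),\qquad \Loss(Z):=I(X;Y|Z)=I(X;Y)-I(Z;Y).
\]
The residual bounds what $Z$ reveals about any nuisance that is independent of $Y$ \citep{achille2018}. The loss is the excess log-loss of predicting $Y$ from $Z$ in place of $X$. For $\beta>1$ the two are combined into
\begin{equation}
\obj(Z):=\Res(Z)+(\beta-1)\Loss(Z)=I(X;Z)-\beta I(Z;Y)+(\beta-1)I(X;Y).
\label{eq:obj}
\end{equation}
This is the usual Lagrangian, shifted by a constant so that it vanishes exactly at an ideal representation; compare the conditional entropy bottleneck of \citet{fischer2020}.

The minimizers of \eqref{eq:obj} inject noise, while clusterings, quantizers and discrete codes do not. \citet{strouse2017} introduced the deterministic information bottleneck, which amounts to minimizing \eqref{eq:obj} over functions of $X$. On synthetic sources they found it nearly as good as the stochastic optimum, and they left open whether this persists on other data. The strongest published guarantee that we know comes from the strong functional representation lemma \citep{li2018,li2026}. It bounds the gap by $\log(1+I(X;Z))+O(1)$, which does not shrink as the stochastic encoder approaches the ideal. This leaves two questions:
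\begin{enumerate}
\item \emph{How much invariance must be given up when a stochastic encoder is replaced by a deterministic one of comparable predictive quality?}
\item \emph{By what factor can the best deterministic encoder miss the bottleneck optimum, and how does the factor depend on $\beta$?}
\end{enumerate}

We answer both up to universal constants. The first answer is the function
\begin{equation}
\Psi(a,b):=a+\sqrt{a\cdot\min\Big\{1,\ \frac{b}{\log(e+b/a)}\Big\}},\qquad a>0,\ b\ge0 .
\label{eq:psi}
\end{equation}
The formal statements are Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\begin{theorem}[Trade-off, Informal]
An encoder with residual $a$ and loss $b$ can be made deterministic with residual $O(\Psi(a,b))$ and loss $O(b)$. For $a\le 1$ the residual cannot be improved, even if the deterministic encoder is allowed an arbitrarily large fixed loss.
\end{theorem}

The second answer follows from the first, and is stated formally in Corollary~\ref{cor:price}.

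\begin{theorem}[Price of determinism, Informal]
Deterministic encoders are within a universal factor of optimal for all $\beta\ge2$. As $\beta\downarrow1$, the worst-case factor has the exact order $\big((\beta-1)\log\frac1{\beta-1}\big)^{-1/2}$.
\end{theorem}

\paragraph{Notation and Setup}
A \emph{source} is a pair $(X,Y)$ of finite-valued random variables. An \emph{encoder} is a finite-valued variable that is independent of $Y$ given $X$. It is \emph{deterministic} if it is a function of $X$, in which case $\Res(\Gamma)=H(\Gamma|Y)$. The \emph{kernel} of an encoder $U$ is the family $q_x=P_{U|X=x}$. We write $\bar q_y=\E[q_X|Y=y]$, so that $\Res(U)=\E D(q_X\|\bar q_Y)$. Logarithms are natural, and $\lesssim$ hides universal constants only. Operations on vectors are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $\hat p=p/\|p\|_1$ for a nonnegative vector $p\ne 0$.

For $s,t\ge0$ let $\phi(s,t)=s\log(s/t)-s+t$, with $\phi(0,t)=t$ and $\phi(s,0)=\infty$ for $s>0$. We use the standard inequalities
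\begin{equation}
(\sqrt s-\sqrt t)^2\le\phi(s,t)\le (s-t)^2/t,\qquad\text{and hence}\qquad \phi(s,t)\le 9(\sqrt s-\sqrt t)^2\ \text{ if } s\le4t .
\label{eq:phi}
\end{equation}
For nonnegative vectors we have
\begin{equation}
D(\hat p\|\hat s)\le\frac{1}{\|p\|_1}\sum_u\phi(p(u),s(u)),\qquad \|\hat p-\hat s\|_1\le\frac{2\|p-s\|_1}{\|p\|_1}.
\label{eq:norm}
\end{equation}
The first of these holds because the sum equals $\|p\|_1D(\hat p\|\hat s)+\phi(\|p\|_1,\|s\|_1)$. Finally, $\E\phi(A,t)$ is minimized at $t=\E A$, so
\begin{equation}
\Loss(U)=\min_{g\ge0}\ \sum_y\E\,\phi\big(P(y|X),\,g(y,U)\big).
\label{eq:var}
\end{equation}

\section{Related Work}
\paragraph{Deterministic Bottlenecks}
Hard-clustering versions of the bottleneck go back to \citet{slonim1999}. \citet{strouse2017} gave the entropy formulation together with an iterative algorithm, and their comparison with the stochastic problem is empirical. \citet{kolchinsky2019} analyze the special case in which $Y$ is a function of $X$. \citet{bhatt2021} constrain the number of output symbols, a setting in which deterministic encoders are optimal by convexity. \citet{bruno2026} show that the bottleneck is NP-hard to compute. We compare the two optima and do not try to compute either.

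\paragraph{Removing Randomness from Representations}
\citet{li2018} proved the strong functional representation lemma with a race of exponential clocks, and \citet{li2021} extended the method to decoders with side information. \citet{li2026} found the optimal additive constant at large mutual information. We use the same race. Our analysis replaces the additive constant by a term that vanishes with the residual.

In their work on natural latents, \citet{wentworth2025} study a variable that is nearly determined by each of two observables and makes them nearly independent. In accompanying online posts they asked whether a stochastic latent of this kind can be made deterministic at a constant-factor cost in total error. We recall an informal announcement by Lorell of a machine-checked proof, which we have not been able to examine and do not use. That question weighs all errors equally, so its analogue here is the single value $\beta=2$. A constant factor at $\beta=2$ gives only $O(\lambda+1/\lambda)$ at $\beta=1+\lambda$ by rescaling. Our results show that this is polynomially loose at both ends, and they control the two errors separately.

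\paragraph{Random Walks}
The square root in \eqref{eq:psi} is analogous to the one in Cheeger's inequality, and subdivided expanders are a familiar tight example there. For the logarithm we adapt two known ideas. One is the Markov type inequality for Hilbert space \citep{ball1992}. The other is the use of entropy increments of a random walk to bound the gradient of a harmonic function \citep{erschler2010,benjamini2015}.

\section{A Separation Theorem}
\label{sec:negative}
We begin with the lower bound. A stochastic encoder can pass from one symbol to another over $L$ small steps at a residual of order $1/L^2$. A deterministic encoder has to jump at one of the steps, which costs order $1/L$. On an expander the jumps cannot be made rare.

\subsection{Subdivided Expanders}
There is a constant $\kappa\in(0,1/4]$ such that, for arbitrarily large $n$, some $3$-regular graph on $n$ vertices has at least $3\kappa|S|$ edges leaving every vertex set $S$ with $|S|\le n/2$ \citep{bollobas1988}.

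\begin{definition}[The source $\mathcal S(n,L,m)$]
Replace each edge of such a graph by a path of $L$ \emph{segments}, so that there are $N=3nL/2$ segments. With probability $m\in(0,1]$, let $Y$ be a uniform segment and $X$ a uniform endpoint of $Y$. Otherwise let $X=Y=\bot$.
\end{definition}

Below, ``vertex'' and ``edge'' refer to the graph before subdivision.

\begin{lemma}
\label{lem:soft}
The source $\mathcal S(n,L,m)$ has an encoder with $\Res(Z)\le 2.5\,m/L^2$ and $\Loss(Z)\le m\log(3L)$.
\end{lemma}
\begin{proof}
Map $\bot$ to $\bot$. At the $j$th point of the path from vertex $u$ to vertex $v$, for $0\le j\le L$, output $v$ with probability $\sin^2(\pi j/2L)$ and output $u$ otherwise. This rule does not depend on the orientation of the path, and each vertex is mapped to itself. If $p,p'$ are the output laws at the two ends of a segment, then \eqref{eq:phi} gives
\[
D\Big(p\,\Big\|\,\frac{p+p'}2\Big)\le\sum_z\frac{(p(z)-p'(z))^2}{2(p(z)+p'(z))}\le\|\sqrt p-\sqrt{p'}\|^2\le\Big(\frac{\pi}{2L}\Big)^2 .
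\]
This bounds the residual. Given that $Z$ is the vertex $v$, the label is one of the $3L$ segments on the edges at $v$. Hence $\Loss(Z)\le H(Y|Z)\le m\log(3L)$.
\end{proof}

\begin{lemma}
\label{lem:hard}
Every deterministic encoder $\Gamma$ of $\mathcal S(n,L,m)$ satisfies
\[
\Res(\Gamma)\ge\frac{\kappa m\log2}{L}\qquad\text{or}\qquad\Loss(\Gamma)\ge\frac m4\log\frac N{12}.
\]
\end{lemma}
\begin{proof}
Call a segment \emph{split} if its endpoints receive different symbols. Then $H(\Gamma|Y)$ equals $m\log2$ times the fraction of split segments. So the first alternative holds if at least a $\kappa$ fraction of the edges contain a split segment.

Suppose that fewer edges do, and group the vertices by symbol. If every group had at most $n/2$ vertices, then at least $3\kappa n/2$ edges would join different groups. Each of these contains a split segment, which is a contradiction. So some symbol $\gamma$ is assigned to more than $n/2$ vertices. These vertices touch more than half of the edges, and therefore more than a quarter of the edges carry $\gamma$ throughout.

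The event $A=\{\Gamma=\gamma,\ X\ne\bot\}$ thus has probability at least $m/4$. Given $A$, each value of $Y$ has probability at most $4/N$, and $X$ leaves at most three possibilities for $Y$. Since $\ind\{X\ne\bot\}$ is a function of $X$, for $N\ge12$ we get
\[
I(X;Y|\Gamma)\ge I(X;Y\,|\,\Gamma,\ind\{X\ne\bot\})\ge\frac m4\Big(\log\frac N4-\log3\Big).
\]
For $N<12$ the second alternative is trivial.
\end{proof}

\subsection{Arbitrary Budgets}
Tuning $L$ and $m$ now covers every pair of budgets with $a\le 1$.

\begin{theorem}[Lower bound]
\label{thm:lower}
There is a universal $c_0>0$ with the following property. For all $0<a\le1$, $b\ge0$ and $M<\infty$, there is a source that has an encoder with $\Res(Z)\le a$ and $\Loss(Z)\le b$, and on which every deterministic encoder with $\Loss(\Gamma)\le M$ has $\Res(\Gamma)\ge c_0\Psi(a,b)$.
\end{theorem}
\begin{proof}
Put $\ell=\log(e+b/a)$ and $m_0=\min\{1,b/\ell\}$, so that $\Psi(a,b)=a+\sqrt{am_0}$. In both cases below we take $n$ so large that the second alternative of Lemma~\ref{lem:hard} forces $\Loss(\Gamma)>M$.

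If $m_0\le100a$, then $\Psi(a,b)\le11a$. Use $\mathcal S(n,1,a)$ with $Z=X$, which has residual $a\log2$ and loss $0$. Lemma~\ref{lem:hard} gives $\Res(\Gamma)\ge\kappa a\log2$.

If $m_0>100a$, then $\Psi(a,b)\le1.1\sqrt{am_0}$. Use $\mathcal S(n,L,m_0)$ with $L=\lceil\sqrt{2.5\,m_0/a}\,\rceil\le2\sqrt{m_0/a}$. We have $3L\le m_0/a\le b/a$, so the encoder of Lemma~\ref{lem:soft} has residual at most $a$ and loss at most $m_0\ell\le b$. Lemma~\ref{lem:hard} gives $\Res(\Gamma)\ge\frac12\kappa\sqrt{am_0}\log2$.
\end{proof}

\paragraph{Remark}
Taking $b=1$ and $a\to0$ shows that no derandomization preserves both the residual and the loss up to constant factors. The stochastic encoder in the example pays for its advantage, because spreading a transition over $L$ steps costs it a loss of order $\log L$. This is where the logarithm in \eqref{eq:psi} comes from. The next section shows that no source offers a better exchange.

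\section{Rounding a Stochastic Encoder}
\label{sec:positive}
Our rounding has three stages. The first removes noise that serves no purpose, the second smooths the kernel along a random walk, and the third freezes the remaining noise. We describe the third stage first, since it explains the need for the other two.

\subsection{Rounding Process and Setup}
\paragraph{The Exponential Race}
Let $\xi=(\xi_u)$ be independent $\mathrm{Exp}(1)$ variables, one for each output symbol, independent of the source. For a probability vector $p$ define
\[
\sel(p):=\arg\min_u\ \xi_u/p(u).
\]
The winner $\sel(p)$ has law $p$, and the winning time $\min_u\xi_u/p(u)$ has law $\mathrm{Exp}(1)$.

\begin{definition}[Rounding]
The \emph{rounding} of an encoder $U$ with kernel $q$ is $\Gamma_\xi=\sel(q_X)$. For each fixed $\xi$ it is a deterministic encoder.
\end{definition}

Averaged over $\xi$, the triple $(X,Y,\Gamma_\xi)$ has the law of $(X,Y,U)$. Therefore
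\begin{equation}
\E_\xi\Loss(\Gamma_\xi)=H(Y|\Gamma_\xi,\xi)-H(Y|X)\le H(Y|U)-H(Y|X)=\Loss(U).
\label{eq:raceloss}
\end{equation}
The effect on the residual depends on how noisy $U$ is. We measure this by
\[
G(s):=\sum_{u\ne u'}s(u)s(u')=1-\|s\|^2,\qquad\Gini(U):=\E\,G(\bar q_Y)\le1 .
\]

\paragraph{Remark}
Rounding alone does not attain $\Psi$. Let $X$ be a fair bit, let $Y$ be constant, and let $Z$ be Bernoulli$(\frac12\pm\epsilon)$ with the sign given by $X$. The loss is $0$ and the residual is of order $\epsilon^2$. The race separates the two inputs with probability $2\epsilon$, so the expected residual after rounding is of order $\epsilon$. Here the two symbols should have been merged beforehand.

\subsection{Main Result: The Optimal Trade-off}
\begin{theorem}[Upper bound]
\label{thm:upper}
There is a universal $C_0$ with the following property. Let $a>0$ and $b\ge0$. If a source has an encoder with $\Res(Z)\le a$ and $\Loss(Z)\le b$, then it has a deterministic encoder with
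\[
\Res(\Gamma)\le C_0\Psi(a,b)\qquad\text{and}\qquad\Loss(\Gamma)\le C_0\,b .
\]
\end{theorem}

Let $\rho(\beta)$ be the least number such that, for every source, $\min_\Gamma\obj(\Gamma)\le\rho(\beta)\inf_Z\obj(Z)$. Here $\Gamma$ ranges over deterministic encoders and $Z$ over all encoders.

\begin{corollary}[Price of determinism]
\label{cor:price}
Uniformly over $\lambda>0$,
\[
\rho(1+\lambda)=\Theta\bigg(1+\frac1{\sqrt{\lambda\log(e+1/\lambda)}}\bigg).
\]
\end{corollary}
\begin{proof}
Write $\Lambda$ for the expression in parentheses. We have $\Psi(a,a/\lambda)\le a\Lambda$, with equality when $a\le\lambda$.

For any $a>\inf_Z\obj(Z)$, some encoder has residual at most $a$ and loss at most $a/\lambda$. Theorem~\ref{thm:upper} then gives $\obj(\Gamma)\le2C_0a\Lambda$. Letting $a$ decrease to the infimum proves the upper bound.

For the lower bound, apply Theorem~\ref{thm:lower} with $a=\min\{1,\lambda\}$, $b=a/\lambda$ and $M=c_0a\Lambda/\lambda$. On the resulting source $\obj(Z)\le2a$, while every deterministic encoder has $\obj(\Gamma)\ge c_0a\Lambda$.
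\end{proof}

\paragraph{Remark}
The loss in Theorem~\ref{thm:upper} is $O(b)$ however large $a$ is. This is why $\rho(\beta)$ stays bounded as $\beta\to\infty$. Also, the constants depend neither on the alphabets nor on $I(X;Y)$. An encoder that carries many bits and is within $\epsilon$ of ideal in both respects can be made deterministic while staying within $O(\epsilon)$ of ideal.

\subsection{Proof of the Theorem}
We rely on three lemmas, which are proved in Appendix~\ref{app}.

\paragraph{Entropy of the Race}
The first lemma bounds the entropy of the winner once the clocks are fixed. Part (b) allows the kernel under the square root to be replaced by an $\ell_1$ approximation.

\begin{lemma}
\label{lem:race}
Let $X$ be independent of $\xi$, and let $s$, $p_x$ and $p'_x$ be probability vectors such that $d=\E D(p_X\|s)$ and $d'=\E D(p'_X\|s)$ are finite. Then $\Gamma=\sel(p_X)$ satisfies
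\begin{enumerate}
\item[(a)] $H(\Gamma|\xi)\le d+2\sqrt{d\,G(s)}$;
\item[(b)] $H(\Gamma|\xi)\le d'+2\sqrt{d'}+2d+\eta\,G(s)+\log(1/\eta)\,\E\|p_X-p'_X\|_1$ for every $\eta\in(0,1]$.
\end{enumerate}
\end{lemma}

Apply part (a) conditionally on $Y=y$, with $s=\bar q_y$, and average over $y$ using Cauchy--Schwarz. This shows that the rounding of any encoder $U$ satisfies
\begin{equation}
\E_\xi\Res(\Gamma_\xi)\le\Res(U)+2\sqrt{\Res(U)\,\Gini(U)}.
\label{eq:raceres}
\end{equation}

\paragraph{Removing Idle Noise}
The second lemma makes the Gini term as small as the errors of the encoder.

\begin{lemma}
\label{lem:purify}
From the law of $(X,Z)$ alone one can construct the kernel of an encoder $U$ such that, for every label $Y$,
\[
\Res(U)\le2\Res(Z),\qquad\Loss(U)\le60\Loss(Z),\qquad\Gini(U)\le124\Res(Z)+122\Loss(Z).
\]
\end{lemma}

\paragraph{Smoothing along a Walk}
The two lemmas above give a residual of $O(a+\sqrt{ab})$. To gain the logarithm we average the kernel over a random nearby input $W$. The third lemma supplies $W$. The product of its two bounds is smaller than $ab$ by a factor of order $\log T$ when $a$ is small.

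\begin{lemma}
\label{lem:walk}
Let $U$ have kernel $q$, with $\Res(U)\le a$ and $\Loss(U)\le b$. For every integer $T\ge2$ there are an integer $t\in[T,T^2)$ and an encoder $W$, with values in the alphabet of $X$, such that
\[
\Res(W)\le a+\frac b{t\log T}\qquad\text{and}\qquad\E\|\sqrt{q_W}-\sqrt{q_X}\|^2\le2ta .
\]
\end{lemma}

\begin{proposition}
\label{prop:smooth}
There is a universal $\epsilon_0\in(0,1/2]$ with the following property. Suppose that $\Res(U)\le a$, $\Loss(U)\le b$ and $\Gini(U)\le b$, where $0<a\le\epsilon_0b$. Then some encoder has a rounding with
\[
\E_\xi\Loss(\Gamma_\xi)\le\tfrac97\,b\qquad\text{and}\qquad\E_\xi\Res(\Gamma_\xi)\lesssim\sqrt{ab/\log(b/a)}.
\]
\end{proposition}

\begin{proof}
Put $\epsilon=a/b$, $\ell=\log(1/\epsilon)$ and $T=\lceil\epsilon^{-1/8}\rceil$. Take $t$ and $W$ from Lemma~\ref{lem:walk}, so that $\epsilon^{-1/8}\le t\le4\epsilon^{-1/4}$. Set $\sigma=t^{3/4}\sqrt\epsilon$, and choose $\epsilon_0$ small enough that $\sigma\le1/8$. Let $K$ be the kernel of $W$, and define
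\[
k_{x,y}=\sqrt{K_x}-\sqrt{\bar K_y},\qquad
\Delta_y=\E\big[\|k_{X,y}\|^2\,\big|\,Y=y\big],\qquad
\Omega_y=\sum_w\bar K_y(w)\|\sqrt{q_w}-\sqrt{\bar q_y}\|^2 .
\]
Both $\Delta_y$ and $\Omega_y$ are at most $2$. By \eqref{eq:phi} we have $\E\|\sqrt{q_X}-\sqrt{\bar q_Y}\|^2\le a$, and also
\begin{equation}
\Delta:=\E\Delta_Y\le a+\frac{8b}{t\ell}\lesssim\frac b{t\ell},\qquad
\Omega:=\E\Omega_Y\le(\sqrt{2ta}+\sqrt a)^2\le6ta .
\label{eq:DO}
\end{equation}

\emph{Step 1: clipping.} For $v,m\ge0$, let $[v]_m$ be the point of the interval $[(1-\sigma)m,(1+\sigma)m]$ nearest to $v$. We need two scalar inequalities:
\begin{align}
([v]_m-m)^2&\le5m\,(\sqrt v-\sqrt m)^2,\label{eq:clip1}\\
\big|[v]_m-[v]_{m'}\big|&\le\frac9\sigma\,|\sqrt m-\sqrt{m'}|\,\big(|\sqrt v-\sqrt{m'}|+|\sqrt m-\sqrt{m'}|\big).\label{eq:clip2}
\end{align}
The first holds because $[v]_m$ lies between $m$ and $v$, and $(\sqrt{[v]_m}+\sqrt m)^2\le5m$.

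In the second, the left side vanishes if $v$ lies in both intervals. Otherwise let $m_+$ and $m_-$ be the largest and smallest of $v,m,m'$. Then $m_-\le m_+/(1+\sigma)$, so
\[
\tfrac\sigma4\sqrt{m_+}\le\sqrt{m_+}-\sqrt{m_-}\le|\sqrt v-\sqrt{m'}|+|\sqrt m-\sqrt{m'}| .
\]
The left side of \eqref{eq:clip2} is always at most $\frac98|m-m'|\le\frac94\sqrt{m_+}\,|\sqrt m-\sqrt{m'}|$, and \eqref{eq:clip2} follows.

\emph{Step 2: the new encoder.} Clip coordinatewise, write $\zeta_{w,y}=[q_w]_{\bar q_y}-\bar q_y$, and define the vectors
\[
p_x=\sum_wK_x(w)[q_w]_{q_x},\qquad
s_y=\sum_w\bar K_y(w)[q_w]_{\bar q_y},\qquad
p'_{x,y}=s_y+2\sum_w\sqrt{\bar K_y(w)}\,k_{x,y}(w)\,\zeta_{w,y}.
\]
We have $\frac78q_x\le p_x\le\frac98q_x$ and $\frac78\bar q_y\le s_y\le\frac98\bar q_y$. Since $|\zeta_{w,y}|\le\sigma\bar q_y$, Cauchy--Schwarz gives $|p'_{x,y}-s_y|\le2\sqrt2\,\sigma\bar q_y$, and so $p'_{x,y}\ge\frac12\bar q_y$. For $(x,y)$ of positive probability, all three vectors vanish wherever $\bar q_y$ does. We omit those coordinates.

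Let $\Gamma_\xi$ be the rounding of the encoder with kernel $\hat p_x$. Since $\hat p_x\le\frac97q_x$, the bound on the loss follows from \eqref{eq:var} and \eqref{eq:raceloss}.

For the residual, apply Lemma~\ref{lem:race}(b) conditionally on $Y=y$, to the vectors $\hat s_y$, $\hat p_x$ and $\hat p'_{x,y}$, with $\eta=\epsilon$. Denote the two divergences by $d_y$ and $d'_y$. Since $G(\hat s_y)\le(\frac97)^2G(\bar q_y)$, the term $\eta\,G(\hat s_y)$ has mean at most $2\epsilon b=2a$. We bound the other terms in turn.

\emph{Step 3: the main term.} By \eqref{eq:norm}, \eqref{eq:phi}, Cauchy--Schwarz and \eqref{eq:clip1},
\[
D(\hat p'_{x,y}\|\hat s_y)\lesssim\sum_u\frac{(p'_{x,y}(u)-s_y(u))^2}{\bar q_y(u)}
\le4\|k_{x,y}\|^2\sum_{u,w}\bar K_y(w)\frac{\zeta_{w,y}(u)^2}{\bar q_y(u)}
\le20\,\|k_{x,y}\|^2\,\Omega_y .
\]
Thus $d'_y\lesssim\Delta_y\Omega_y\le4$, and
\[
\E\big[d'_Y+2\sqrt{d'_Y}\,\big]\lesssim\E\sqrt{\Delta_Y\Omega_Y}\le\sqrt{\Delta\Omega}.
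\]

\emph{Step 4: the $\ell_1$ term.} Let $p^\circ_{x,y}=\sum_wK_x(w)[q_w]_{\bar q_y}$. The identity $K_x-\bar K_y=2\sqrt{\bar K_y}\,k_{x,y}+k_{x,y}^2$ gives
\[
p^\circ_{x,y}-p'_{x,y}=\sum_wk_{x,y}(w)^2\,\zeta_{w,y},
\]
which has $\ell_1$ norm at most $\sigma\|k_{x,y}\|^2$. Next apply \eqref{eq:clip2} with $(v,m,m')=(q_W(u),q_X(u),\bar q_Y(u))$, sum over $u$, and use Cauchy--Schwarz. This gives $\E\|p_X-p^\circ_{X,Y}\|_1\le\frac9\sigma\sqrt a\,(\sqrt\Omega+\sqrt a)$. By \eqref{eq:norm} and \eqref{eq:DO},
\[
\E\|\hat p_X-\hat p'_{X,Y}\|_1\lesssim\sigma\Delta+\frac{a\sqrt t}\sigma\lesssim t^{-1/4}\sqrt{ab}.
\]

\emph{Step 5: the term $d_y$.} Fix a coordinate and suppress it from the notation. If $p_x\le4s_y$, then $\phi(p_x,s_y)\le9(\sqrt{p_x}-\sqrt{s_y})^2$. Otherwise $q_x>3\bar q_y$, and
\[
\phi(p_x,s_y)\le p_x\log(p_x/s_y)\lesssim q_x\log(q_x/\bar q_y)\lesssim\phi(q_x,\bar q_y).
\]
Summing over coordinates and using \eqref{eq:norm}, we get $\E d_Y\lesssim a+\E\|\sqrt{p_X}-\sqrt{s_Y}\|^2$. The inequality $(\sqrt v-\sqrt m)^2\le(v-m)^2/m$, Jensen's inequality and \eqref{eq:clip1} give
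\[
\E\|\sqrt{p_X}-\sqrt{q_X}\|^2\le5\,\E\|\sqrt{q_W}-\sqrt{q_X}\|^2\le10ta,\qquad
\E\|\sqrt{s_Y}-\sqrt{\bar q_Y}\|^2\le5\Omega .
\]
By the triangle inequality, $\E d_Y\lesssim ta$.

Collecting the terms and using $a=\sqrt\epsilon\sqrt{ab}$, we obtain
\[
\E_\xi\Res(\Gamma_\xi)\lesssim\sqrt{\Delta\Omega}+ta+\ell\,t^{-1/4}\sqrt{ab}
\lesssim\sqrt{ab}\,\big(\ell^{-1/2}+\epsilon^{1/4}+\ell\,\epsilon^{1/32}\big)\lesssim\sqrt{ab/\ell}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to find a rounding that meets both bounds in expectation. By Markov's inequality, some $\xi$ then meets both up to a factor of $3$. There are three cases.

Suppose first that $b\ge\log(e+b/a)$, so that $\Psi(a,b)=a+\sqrt a$. Round $Z$ itself, and apply \eqref{eq:raceloss} and \eqref{eq:raceres} with $\Gini(Z)\le1$.

In the other two cases $\Psi(a,b)=a+\sqrt{ab/\log(e+b/a)}$, and we take $U$ from Lemma~\ref{lem:purify}. If $a>\epsilon_0b$, then $\Gini(U)\lesssim a$. By \eqref{eq:raceloss} and \eqref{eq:raceres}, the rounding of $U$ has expected loss at most $60b$ and expected residual $O(a)$.

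If $a\le\epsilon_0b$, then $U$ satisfies the hypotheses of Proposition~\ref{prop:smooth} with $(246a,246b)$ in place of $(a,b)$. Since $b/a\ge2$, we have $\log(e+b/a)\lesssim\log(b/a)$, and the proposition gives the claim.
\end{proof}

\subsection{Extension to Unknown Labels}
Representations are often fixed before the downstream task is known. Of our three stages, only the smoothing looks at $Y$. Omitting it gives a single procedure that serves every task.

\begin{theorem}[Label-free rounding]
\label{thm:free}
From the law of $(X,Z)$ alone one can construct a distribution over deterministic encoders $\Gamma_\xi$ such that, for every label $Y$ that is independent of $Z$ given $X$,
\[
\E_\xi\Loss(\Gamma_\xi)\le60\Loss(Z),\qquad
\E_\xi\Res(\Gamma_\xi)\le34\Res(Z)+32\sqrt{\Res(Z)\Loss(Z)} .
\]
\end{theorem}
\begin{proof}
Round the encoder $U$ of Lemma~\ref{lem:purify}. The first bound is \eqref{eq:raceloss}. With $a=\Res(Z)$ and $b=\Loss(Z)$, inequality \eqref{eq:raceres} bounds the expected residual by $2a+2\sqrt{2a(124a+122b)}\le34a+32\sqrt{ab}$.
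\end{proof}

\section{Discussion and Conclusion}
We have determined, up to universal constants, how much a bottleneck encoder can gain from noise. When prediction is weighted at least as heavily as invariance, the gain is a bounded factor on every finite source. This is a worst-case counterpart of the observation of \citet{strouse2017}. When invariance is weighted much more heavily, the gain can be unbounded, and subdivided expanders attain its exact order.

We have not optimized the constants, and the one in Proposition~\ref{prop:smooth} is large. The results concern population quantities, and they do not restrict the deterministic encoder to a parametric class. We do not know whether a label-free rounding can also achieve the logarithmic gain of Theorem~\ref{thm:upper}.

\begin{thebibliography}{99}
\bibitem[Achille and Soatto(2018)]{achille2018}
A.~Achille and S.~Soatto. Emergence of invariance and disentanglement in deep representations. \emph{Journal of Machine Learning Research}, 19, 2018.

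\bibitem[Angel and Spinka(2019)]{angel2019}
O.~Angel and Y.~Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

\bibitem[Ball(1992)]{ball1992}
K.~Ball. Markov chains, Riesz transforms and Lipschitz maps. \emph{Geometric and Functional Analysis}, 2, 1992.

\bibitem[Benjamini et~al.(2015)]{benjamini2015}
I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin. Disorder, entropy and harmonic functions. \emph{Annals of Probability}, 43, 2015.

\bibitem[Bhatt et~al.(2021)]{bhatt2021}
A.~Bhatt, B.~Nazer, O.~Ordentlich, and Y.~Polyanskiy. Information-distilling quantizers. \emph{IEEE Transactions on Information Theory}, 67, 2021.

\bibitem[Bollob\'as(1988)]{bollobas1988}
B.~Bollob\'as. The isoperimetric number of random regular graphs. \emph{European Journal of Combinatorics}, 9, 1988.

\bibitem[Bruno and Vaccaro(2026)]{bruno2026}
R.~Bruno and U.~Vaccaro. The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272, 2026.

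\bibitem[Erschler and Karlsson(2010)]{erschler2010}
A.~Erschler and A.~Karlsson. Homomorphisms to $\mathbb R$ constructed from random walks. \emph{Annales de l'Institut Fourier}, 60, 2010.

\bibitem[Fischer(2020)]{fischer2020}
I.~Fischer. The conditional entropy bottleneck. \emph{Entropy}, 22, 2020.

\bibitem[Kolchinsky et~al.(2019)]{kolchinsky2019}
A.~Kolchinsky, B.~D. Tracey, and S.~Van~Kuyk. Caveats for information bottleneck in deterministic scenarios. In \emph{ICLR}, 2019.

\bibitem[Li(2026)]{li2026}
C.~T. Li. The optimal constant for one-shot channel simulation and strong functional representation lemma. arXiv:2611.13397, 2026.

\bibitem[Li and Anantharam(2021)]{li2021}
C.~T. Li and V.~Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. \emph{IEEE Transactions on Information Theory}, 67, 2021.

\bibitem[Li and El~Gamal(2018)]{li2018}
C.~T. Li and A.~El~Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory}, 64, 2018.

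\bibitem[Slonim and Tishby(1999)]{slonim1999}
N.~Slonim and N.~Tishby. Agglomerative information bottleneck. In \emph{NIPS}, 1999.

\bibitem[Strouse and Schwab(2017)]{strouse2017}
D.~Strouse and D.~J. Schwab. The deterministic information bottleneck. \emph{Neural Computation}, 29, 2017. arXiv:1604.00268.

\bibitem[Tishby et~al.(1999)]{tishby1999}
N.~Tishby, F.~C. Pereira, and W.~Bialek. The information bottleneck method. In \emph{Allerton Conference}, 1999.

\bibitem[Wentworth and Lorell(2025)]{wentworth2025}
J.~Wentworth and D.~Lorell. Natural latents: Latent variables stable across ontologies. arXiv:2509.03780, 2025.

\bibitem[Zhang and Yeung(1998)]{zhang1998}
Z.~Zhang and R.~W. Yeung. On characterization of entropy function via information inequalities. \emph{IEEE Transactions on Information Theory}, 44, 1998.
\end{thebibliography}

\appendix
\section{Deferred Proofs from Section~\ref{sec:positive}}
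\label{app}

\subsection{Proof of Lemma~\ref{lem:race}}
Let $\tau_u=\xi_u/s(u)$, let $u_*=\sel(s)$, and let $\omega_u=\tau_u/\tau_{u_*}\in[1,\infty]$. We use three facts. The first is a computation of the kind used by \citet{li2018}, and the third is a standard coupling bound \citep{angel2019}.

First, for $p\ll s$,
\begin{equation}
\E\log\omega_{\sel(p)}=D(p\|s).
\label{eq:f1}
\end{equation}
Indeed, at $u=\sel(p)$ the time $\tau_u$ equals $p(u)/s(u)$ times the winning time for $p$. That winning time and $\tau_{u_*}$ are both $\mathrm{Exp}(1)$, so their expected logarithms cancel.

Second, for $\alpha>1$,
\begin{equation}
\E\sum_{u\ne u_*}\omega_u^{-\alpha}\le\frac{G(s)}{\alpha-1}.
\label{eq:f2}
\end{equation}
Only symbols with $0<s(u)<1$ contribute. For such a symbol, $\tau_u/\min_{v\ne u}\tau_v$ is a ratio of independent exponentials with rates $s(u)$ and $1-s(u)$. Its density at $\omega\ge1$ is
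\[
\frac{s(u)(1-s(u))}{(1-s(u)+s(u)\omega)^2}\le s(u)(1-s(u)).
\]
The ratio exceeds $1$ exactly when $u\ne u_*$, and it then equals $\omega_u$. Integrating $\omega^{-\alpha}$ and summing over $u$ gives \eqref{eq:f2}.

Third,
\begin{equation}
\Pr(\sel(p)\ne\sel(p'))\le\|p-p'\|_1.
\label{eq:f3}
\end{equation}
If $p(u),p'(u)>0$, then $u$ wins both races with probability
\[
\bigg(\sum_v\max\Big\{\frac{p(v)}{p(u)},\frac{p'(v)}{p'(u)}\Big\}\bigg)^{-1}\ge\frac{\min\{p(u),p'(u)\}}{\sum_v\max\{p(v),p'(v)\}} .
\]
With $\theta=\frac12\|p-p'\|_1$, the sum over $u$ is at least $(1-\theta)/(1+\theta)\ge1-2\theta$.

Now let $\psi(u)\ge0$ be weights that depend only on $\xi$ and satisfy $\psi(u_*)=1$. Entropy is at most the cross-entropy against $\psi/\sum_u\psi(u)$. Together with $\log(1+x)\le x$, this gives
\[
H(\Gamma|\xi)\le\E\log\frac1{\psi(\Gamma)}+\E\sum_{u\ne u_*}\psi(u).
\]
For (a), take $\psi(u)=\omega_u^{-\alpha}$. By \eqref{eq:f1} and \eqref{eq:f2} the right side is at most $\alpha d+G(s)/(\alpha-1)$. The infimum over $\alpha>1$ is $d+2\sqrt{d\,G(s)}$.

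For (b), take $\psi(u)=\max\{\omega_u^{-\alpha},\eta\,\omega_u^{-2}\}$ and let $\Gamma'=\sel(p'_X)$. We use the first entry of the maximum when $\Gamma=\Gamma'$, and the second otherwise. Since every $\omega_u\ge1$,
\[
\log\frac1{\psi(\Gamma)}\le\alpha\log\omega_{\Gamma'}+2\log\omega_\Gamma+\ind\{\Gamma\ne\Gamma'\}\log\frac1\eta .
\]
By \eqref{eq:f1}, \eqref{eq:f2} and \eqref{eq:f3},
\[
H(\Gamma|\xi)\le\alpha d'+2d+\log(1/\eta)\,\E\|p_X-p'_X\|_1+\frac1{\alpha-1}+\eta\,G(s).
\]
Taking the infimum over $\alpha>1$ proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:purify}}
We merge symbols whose posteriors are close. The original symbol is kept with a small probability, which grows when the symbol is unusually informative about the input.

Discard symbols of probability zero. Let $\nu_z=P_{X|Z=z}$ and let $v_z=\sqrt{\nu_z}$, which is a unit vector. As in the copy argument of \citet{zhang1998}, let $Z'$ be a second output of the encoder, with $Z,Z',Y$ independent given $X$. Define
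\[
h:=\E[1-\langle v_Z,v_{Z'}\rangle]=\tfrac12\,\E\|v_Z-v_{Z'}\|^2 .
\]
For any law $\nu$, Jensen's inequality gives
\[
D(\nu\|\nu_z)+D(\nu\|\nu_{z'})\ge-2\log\langle v_z,v_{z'}\rangle\ge2(1-\langle v_z,v_{z'}\rangle).
\]
Taking $\nu=P_{X|Z=z,Z'=z'}$ and averaging, we get
\begin{equation}
h\le I(X;Z'|Z)=I(Y;Z'|Z)+I(X;Z'|Y,Z)\le\Loss(Z)+\Res(Z).
\label{eq:h}
\end{equation}
In the last step, the first term is bounded by data processing. The second equals $H(Z'|Y,Z)-H(Z'|X)$, which is at most $H(Z'|Y)-H(Z'|X)$.

\paragraph{Step 1: Clusters}
Let $\bar v(x)=\E[v_Z|X=x]$ and $J(z)=\sum_x\nu_z(x)\|v_z-\bar v(x)\|^2$, so that $\E J(Z)=h$. Take two symbols and put $\theta=\langle v_z,v_{z'}\rangle$. Minimizing over $\bar v(x)$ for each $x$, and then applying Cauchy--Schwarz, gives
\[
J(z)+J(z')\ge\|v_z-v_{z'}\|^2\sum_x\frac{\nu_z(x)\nu_{z'}(x)}{\nu_z(x)+\nu_{z'}(x)}\ge2(1-\theta)\cdot\frac{\theta^2}2=\theta^2(1-\theta).
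\]
Call $z$ \emph{regular} if $J(z)\le1/20$. We have $\theta^2(1-\theta)>1/10$ on $[1/2,\sqrt3/2]$. So the angle between the vectors of two regular symbols is either below $30^\circ$ or above $60^\circ$. By the triangle inequality for angles, having an angle below $30^\circ$ is an equivalence relation on regular symbols.

The \emph{clusters} are the classes of this relation, together with a singleton for each irregular symbol. Let $C$ and $C'$ be the clusters of $Z$ and $Z'$. By Markov's inequality,
\begin{equation}
\Pr(C\ne C')\le2\Pr\big(J(Z)>\tfrac1{20}\big)+\Pr\big(\langle v_Z,v_{Z'}\rangle<\tfrac12\big)\le42h .
\label{eq:CC}
\end{equation}

Write $\E_c$ and $\Var_c$ for moments conditional on $C=c$. Any two posteriors in a cluster are within total variation $\sqrt{1-\theta^2}\le1/2$. Hence the self-adjoint operator $B\mapsto\E_c[\E_c[B(Z)|X]\,|Z]$ shrinks $\max B-\min B$ by a factor of at least $2$, and its eigenvalues on mean-zero functions are at most $1/2$. Conditional expectation from mean-zero functions of $Z$ to mean-zero functions of $X$ therefore has squared norm at most $1/2$, and so does its adjoint. Since conditional expectation is the best $L^2$ predictor, all scalar or vector-valued functions $A$ and $B$ satisfy
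\begin{equation}
\max\{\Var_cA(X),\ \Var_cB(Z)\}\le2\,\E_c\|A(X)-B(Z)\|^2 .
\label{eq:poincare}
\end{equation}
We will combine this with the following bound, valid for any random variable $V\ge0$:
\begin{equation}
\E(\sqrt V-\sqrt{\E V})^2=2\sqrt{\E V}\,(\sqrt{\E V}-\E\sqrt V)\le2\Var\sqrt V .
\label{eq:sqrt}
\end{equation}

\paragraph{Step 2: The Encoder}
For a cluster $c$, let $\nu_c=P_{X|C=c}$, $\mu_c=P_{Z|C=c}$ and $\pi=\nu_c\otimes\mu_c$. For $z\in c$ and $\nu_c(x)>0$, define
\[
r(x,z)=\frac{\nu_z(x)}{\nu_c(x)}=\frac{P(z|x,c)}{\mu_c(z)},\qquad
\delta(z)=\sum_x\nu_c(x)\,(r(x,z)-2)_+ .
\]
Thus $r$ is the density, with respect to $\pi$, of the law of $(X,Z)$ given $C=c$. Given $(X,Z)$, draw a bit $F$ with fresh randomness, and set
\[
\Pr(F=1|X,Z)=\frac{\delta(Z)\,r(X,Z)}{1+\delta(Z)\,r(X,Z)},\qquad
U=\begin{cases}(1,Z)&\text{if }F=1,\\(0,C)&\text{if }F=0.\end{cases}
\]
The kernel $q$ of $U$ depends only on the law of $(X,Z)$.

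\paragraph{Step 3: The Residual}
Since $U$ is a function of $(Z,F)$, we have $\Res(U)\le\Res(Z)+I(X;F|Y,Z)$. Fix $(x,y,z)$ of positive probability with $z\in c$, and let $p=P(z|x,c)$ and $p'=P(z|y,c)$.

The bit $F$ has odds $\delta(z)p/\mu_c(z)$. We compare it with a bit of odds $\delta(z)p'/\mu_c(z)$, whose law depends only on $(y,z)$. With $\theta=\Pr(F=1|x,z)$ and $\gamma=\log(p/p')$, the divergence between the two bits is
\[
\theta\gamma+\log(1-\theta+\theta e^{-\gamma})\le\theta(\gamma-1+e^{-\gamma})\le\phi(p,p')/p .
\]
Averaging gives $I(X;F|Y,Z)\le I(X;Z|Y,C)\le\Res(Z)$. Hence $\Res(U)\le2\Res(Z)$.

\paragraph{Step 4: The Gini Term}
The function $r\mapsto\delta r^2/(1+\delta r)$ is at most $4\delta$ on $[0,2]$, and its derivative is at most $1$. Therefore
\[
\Pr(F=1|C=c)\le\E_\pi[4\delta+(r-2)_+]=5\,\E_c\delta(Z).
\]
We have $(r-2)_+\le2(\sqrt r-1)^2$. Applying \eqref{eq:sqrt} in each coordinate and then \eqref{eq:poincare}, we get
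\[
\E_c\delta(Z)\le2\,\E_c\|v_Z-\sqrt{\nu_c}\|^2\le4\Var_c(v_Z)\le8\,\E_c\|v_Z-\bar v(X)\|^2=8\,\E_cJ(Z).
\]
So $\Pr(F=1)\le40h$. Two independent runs of $U$ on the same input agree whenever both bits are $0$ and the clusters agree. By \eqref{eq:CC}, this gives $\E G(q_X)\le122h$.

By Pinsker's inequality, $\|q_x-\bar q_y\|^2\le\frac12\|q_x-\bar q_y\|_1^2\le D(q_x\|\bar q_y)$. Using \eqref{eq:h} and Step 3,
\[
\Gini(U)=\E G(q_X)+\E\|q_X-\bar q_Y\|^2\le122h+\Res(U)\le124\Res(Z)+122\Loss(Z).
\]

\paragraph{Step 5: The Loss}
Fix a label value $y$ and a cluster $c$. Let $f=P(y|X)$, $g=P(y|Z)$ and $m=\E_cf=\E_cg$. In \eqref{eq:var} we predict $g$ when $F=1$ and $m$ when $F=0$. The part of the conditional law of $(X,Z)$ on which $F=0$ has density $w=r/(1+\delta r)$ with respect to $\pi$. So it suffices to prove
\begin{equation}
\E_\pi\big[(r-w)\phi(f,g)+w\,\phi(f,m)\big]\le60\,\mathcal E,\qquad\text{where }\ \mathcal E:=\E_\pi[r\,\phi(f,g)].
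\label{eq:goal}
\end{equation}
Indeed, summing $\mathcal E$ over $y$ and averaging over $c$ gives $\Loss(Z)$. Pairs with $r=0$ contribute nothing to \eqref{eq:goal}.

The case $m=0$ is trivial, so by homogeneity we may assume $m=1$. By \eqref{eq:sqrt}, \eqref{eq:poincare} and \eqref{eq:phi}, both $\E_c(\sqrt f-1)^2$ and $\E_c(\sqrt g-1)^2$ are at most $4\mathcal E$. Since $t\le4(\sqrt t-1)^2$ for $t\ge4$, we also have
\[
\mathcal N:=\E_c[g\,\ind\{g>4\}]\le16\,\mathcal E .
\]

The left side of \eqref{eq:goal} equals $\mathcal E+\E_\pi[w(f\log g-g+1)]$. With $g_0=\min\{g,4\}$ and $\log_+=\max\{\log,0\}$,
\[
f\log g-g+1\le(f\log g_0-g_0+1)+f\log_+(g/4).
\]
The first summand is at most $9(\sqrt f-1)^2$. For $f\le4$ this follows from \eqref{eq:phi}, because the summand is at most $\phi(f,1)$. For $f>4$ the summand is at most $f\log4+1\le(4\log4+1)(\sqrt f-1)^2$. Since $w\le r$, the first summand contributes at most $36\,\mathcal E$.

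For the second summand write $w\le2+w'$ with $w'=(w-2)_+$. Note that $w'\le(r-2)_+$ and $\delta w'\le1$. Under $\pi$ the variables $f$ and $g$ are independent, and $\E_\pi f=1$. Using $\log t\le t/e$, we get
\[
\E_\pi[2f\log_+(g/4)]\le\frac{2\mathcal N}{4e}.
\]
Wherever $w'>0$ we have $\delta>0$. If also $g>4$, then
\[
f\log\frac g4=f\log\frac{\delta g}4+f\log\frac1\delta\le\frac{\delta fg}{4e}+\phi(f,g)+\frac g\delta,
\]
where the bound on $f\log(1/\delta)$ follows from $\phi(f,g/\delta)\ge0$. Multiply by $w'\,\ind\{g>4\}$ and integrate against $\pi$. For the three terms we use, in order, $\delta w'\le1$, $w'\le r$ and $\sum_x\nu_c(x)w'(x,z)\le\delta(z)$. This gives
\[
\E_\pi[w'f\log_+(g/4)]\le\frac{\mathcal N}{4e}+\mathcal E+\mathcal N .
\]
In total, the left side of \eqref{eq:goal} is at most $\big(1+36+1+16(1+\frac3{4e})\big)\mathcal E\le60\,\mathcal E$. \qed

\subsection{Proof of Lemma~\ref{lem:walk}}
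Draw $U$ once and set $X_0=X$. For $i\ge0$, use fresh randomness to draw
\[
Y_{i+1}\sim P_{Y|X}(\cdot\,|X_i),\qquad X_{i+1}\sim P_{X|Y,U}(\cdot\,|Y_{i+1},U).
\]
Each $X_t$ with $t\ge0$ is an encoder. For the analysis, also draw $X_{-1}\sim P_{X|Y,U}(\cdot\,|Y,U)$. Given $U$, the sequence $X_{-1},Y,X_0,Y_1,X_1,\dots$ is the stationary Gibbs sampler of $P_{X,Y|U}$. In particular, $(X_i)$ is then a stationary reversible Markov chain whose transition operator has spectrum in $[0,1]$.

Let $I_t=I(X_0;X_t|U)$. By the Markov property and data processing,
\[
I(X_t;X_0|Y,U)=I_t-I(X_t;Y|U)\le I_t-I(X_t;X_{-1}|U)=I_t-I_{t+1}.
\]
Hence $\Res(X_t)\le I(U,X_t;X_0|Y)\le a+I_t-I_{t+1}$. The increments telescope:
\[
\sum_{t=T}^{T^2-1}(I_t-I_{t+1})\le I_1\le I(X_0;Y_1|U)=\Loss(U)\le b .
\]
Since $\sum_{t=T}^{T^2-1}1/t\ge\log T$, some $t$ in this range has $I_t-I_{t+1}\le b/(t\log T)$. Let $W=X_t$.

It remains to bound the displacement. For $\theta\in[0,1]$ we have $1-\theta^t\le t(1-\theta)$. Expanding each coordinate of $x\mapsto\sqrt{q_x}$ in an eigenbasis of the transition operator, conditionally on $U$, gives the inequality of \citet{ball1992}:
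\[
\E\|\sqrt{q_{X_t}}-\sqrt{q_{X_0}}\|^2\le t\,\E\|\sqrt{q_{X_1}}-\sqrt{q_{X_0}}\|^2 .
\]
Given $(U,Y_1)$, the inputs $X_0$ and $X_1$ are independent and identically distributed. Therefore
\[
\E\|\sqrt{q_{X_1}}-\sqrt{q_{X_0}}\|^2=2\,\E\Var(\sqrt{q_X}\,|\,U,Y)\le2\,\E\|\sqrt{q_X}-\sqrt{\bar q_Y}\|^2\le2\Res(U)\le2a ,
\]
which completes the proof. \qed

\end{document}
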